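# The Limits of Natural Algorithms for Flow Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Physarum (slime mold) dynamics solve flow problems by repeatedly adjusting conductances in response to an electrical flow. Straszak and Vishnoi asked whether these dynamics, or simple modifications of them, can compete with the best flow algorithms. We give a negative answer for two broad classes of algorithms that access an $m$-edge graph only through electrical flows.

The first class allows arbitrary randomized choices of conductances, but keeps the demand fixed and measures the flow with inverse polynomial noise. It needs $\Omega(m^{1/3}/\log m)$ rounds to approximate an undirected shortest path or maximum flow within any constant factor, and $\Omega(m/\log m)$ rounds for a directed shortest path.

The second class allows exact arithmetic and changing demands, but applies one deterministic rule to all edges. It contains the Physarum dynamics and the standard interior point methods. It needs $\Omega(m^{1/3})$ rounds for the same undirected problems, and $\Omega(\sqrt m)$ rounds for a directed shortest path or an exact undirected transshipment, all with unit costs. Known algorithms in this class attain both exponents.

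## 1 Introduction

The slime mold *Physarum polycephalum* can find the shortest route between two food sources in a maze [16]. In the model of Tero, Kobayashi and Nakagaki [19], an edge $e$ of length $c_e$ has a thickness $x_e$ and conductance $x_e/c_e$. The demands $b$ drive an electrical flow $q$, and the thickness adapts to it. With step size $h$, the undirected and directed versions of the dynamics are

$$x_e\leftarrow(1-h)x_e+h|q_e|\qquad\text{and}\qquad x_e\leftarrow(1-h)x_e+hq_e. \tag{1.1}$$

Convergence to a shortest path was proved in [7], and the number of steps was bounded in [4]. Straszak and Vishnoi [18] treated the transshipment problem. They showed that both processes, the second after preconditioning, take polynomially many steps when costs and demands are written in unary. They asked how far these bounds can be lowered, and whether the dynamics or simple modifications of them are competitive with the best algorithms.

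Later work improved both the analysis and the update rule [5, 6]. Ene and Vladu [13] gave a thresholded rule that solves the undirected problem to constant accuracy with $\widetilde O(m^{1/3})$ electrical flows, where $m$ is the number of edges. The same exponent appears in the maximum flow algorithm of Christiano, Kelner, Mądry, Spielman and Teng [10]. For directed graphs and for high accuracy, interior point methods use $\widetilde O(\sqrt m)$ electrical flows [11]. Meanwhile, algorithms that exploit the combinatorial structure of the graph have reached almost linear and then nearly linear running time [2, 9, 14, 22].

The lower bounds in [5, 18] concern the particular update (1.1) on a graph with two edges. They leave room for a better rule, perhaps one with momentum, adaptive steps or randomness, to finish in polylogarithmically many rounds. We therefore study the following question:

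*How many electrical flows are needed, whatever rule chooses the conductances?*

Our main contribution is that, in the models below, the bounds $m^{1/3}$ and $\sqrt m$ cannot be improved by changing the rule. They are forced already by shortest path instances in which every edge has length one.

### 1.1 Our results

Let $G=(V,E)$ be a connected graph with oriented edges. Its incidence matrix $B$ has $+1$ at tails and $-1$ at heads. Given costs $c>0$ and net supplies $b$, the undirected transshipment problem minimizes $\sum_e c_e|f_e|$ subject to $Bf=b$. Here the orientation is an arbitrary part of the input. The directed problem also requires $f\ge0$. Shortest path is the case $b=\chi:=1_s-1_t$. We also consider the undirected maximum $s$–$t$ flow with unit capacities, for which we again set $b=\chi$.

A *$K$-approximation* is a number $Z$ with $\mathrm{opt}\le Z\le K\cdot\mathrm{opt}$. We ask only for this number, which makes the lower bounds stronger. For conductances $w\in\mathbb R^E_{>0}$, let $L=B\,\mathsf{Diag}(w)B^\top$. For $e=(u,v)$, let $\Delta_ep=p_u-p_v$.

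In both models the algorithm knows $V$, $b$ and the list of edge costs. It is not told which vertices an edge joins. Its computation is unrestricted, and we count rounds in the worst case. A lower bound $\Omega(g)$ means at least $\lfloor c_0g\rfloor$ rounds, for an absolute constant $c_0>0$.

**Reweighting algorithms.** Here $b=\chi$, and the edges carry arbitrary distinct labels. In each round the algorithm chooses any $w>0$, using randomness and everything it has seen. Let $Lp=\chi$, $q_e=w_e\Delta_ep$ and $P=p_s-p_t$. The *reading* of the network is the vector

$$\big((q_e)_{e\in E},\ (\Delta_ep/P)_{e\in E},\ \ln P\big).$$

The algorithm receives this vector with independent noise, uniform in $[-\delta,\delta]$, added to each coordinate. In particular, the model includes every algorithm of this form that tolerates arbitrary errors of size $\delta$.

**Theorem 1.1 (Main theorem: reweighting algorithms).** *Let $K\ge1$ and $0<\delta\le1/2$. Suppose a randomized reweighting algorithm with noise $\delta$ returns a $K$-approximation with probability at least $2/3$ on every instance with at most $m$ edges. Then it needs*

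1. *$\Omega\big((m/K^2)^{1/3}/\ln(m/\delta)\big)$ rounds for undirected shortest path with unit lengths;*
2. *the same number of rounds for undirected maximum flow with unit capacities;*
3. *$\Omega\big(m/\ln(m/\delta)\big)$ rounds for directed shortest path, where one arc has cost $O(Km)$ and all others have cost one.*

*The hard graphs are simple and planar.*

For fixed $K>1$ and $\delta=m^{-2}$, the first bound is tight up to logarithmic factors. Appendix A checks that the rule of [13] attains it in spite of the noise.

**Anonymous algorithms.** Now there is no noise, and each edge may also act as a *pump* of strength $\sigma_e\in\mathbb R$. A round solves

$$Lp=\alpha b+B\sigma,\qquad \textstyle\sum_vp_v=0, \tag{1.2}$$

for a scalar $\alpha$.

The *history* of an edge consists of its cost and the potentials of its tail and head in all past rounds. The *public record* consists of the multiset of all histories, together with all past vectors $p$ and $\alpha b+B\sigma$. One deterministic function maps the history of an edge and the public record to $(w_e,\sigma_e)$. The scalar $\alpha$, the decision to stop and the output are functions of the public record. None of these functions has to be continuous or computable.

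Both processes in (1.1) are anonymous and use no pumps, that is, $\sigma=0$. This remains true if we add momentum or choose $h$ by a line search on the cost. The rules of [13] are also anonymous and use no pumps.

**Theorem 1.2 (Main theorem: anonymous algorithms).** *Let $K\ge1$ and $0<\varepsilon\le1/20$. On multigraphs with at most $m$ edges, an anonymous algorithm needs*

1. *$\Omega((m/K^2)^{1/3})$ rounds to $K$-approximate undirected shortest path with unit lengths, or undirected maximum flow with unit capacities;*
2. *$\Omega(\sqrt{m/K})$ rounds to $K$-approximate directed shortest path with unit costs, even on Eulerian graphs of bounded degree;*
3. *$\Omega(\min\{(m/\varepsilon)^{1/3},\sqrt m\})$ rounds to $(1+\varepsilon)$-approximate undirected transshipment with unit costs and integer supplies of total at most $2m$;*
4. *$\Omega(m)$ rounds to $K$-approximate directed shortest path with costs as in Theorem 1.1(3), if it uses no pumps.*

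**Interior point methods.** Consider a primal–dual method for directed transshipment, with primal iterate $x$, dual iterate $y$ and slacks $z$. Its Newton system is

$$B\dot x=b-Bx,\qquad B^\top\dot y+\dot z=c-B^\top y-z,\qquad z_e\dot x_e+x_e\dot z_e=r_e,$$

where the method chooses $r$. Eliminating $\dot x$ and $\dot z$ gives (1.2) for $\dot y$, with $\alpha=1$ and

$$w_e=x_e/z_e,\qquad \sigma_e=w_e(c_e-\Delta_ey-z_e)-x_e-r_e/z_e .$$

Call the method *symmetric* if it starts from $y=0$ and constant vectors $x,z$, and chooses $r$ and its step lengths deterministically from the iterates and directions computed so far, in a way that commutes with renumbering the edges. A symmetric method is an anonymous algorithm with $O(1)$ rounds per Newton system. The usual short-step, long-step, predictor–corrector and potential reduction rules all treat the coordinates symmetrically. Theorem 1.2(2) gives the following.

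**Corollary 1.3 (Interior point methods).** *In exact arithmetic and without preprocessing, every symmetric primal–dual method needs $\Omega(\sqrt m)$ Newton systems to approximate a directed shortest path with unit costs within a factor of two.*

Todd and Ye [20] proved an $\Omega(m^{1/3})$ bound for a class of long-step methods on specially constructed linear programs. Vladu [21] discusses the gap between this bound and $\sqrt m$. Larger bounds are known for methods that stay in a neighborhood of the central path: nearly $\sqrt m$ on redundant Klee–Minty cubes [12], and exponential on programs with very large coefficients [1]. Corollary 1.3 makes no neighborhood assumption, and its instances are network problems with all data in $\{0,\pm1\}$.

**Discussion and open problems.** Theorem 1.1 of [13] solves the decision versions of both undirected problems in $O(m^{1/3}\varepsilon^{-2/3}\log(1/\varepsilon)+\varepsilon^{-2}\log m)$ rounds. The self-dual method of [23] starts from the all-ones vector and is also anonymous. It shrinks the gap and the residuals by a factor $\eta$ in $O(\sqrt m\log(1/\eta))$ rounds. Hence parts (1) and (2) of Theorem 1.2 are tight up to logarithmic factors for fixed $K>1$. So is part (3), for constant $\varepsilon$ and for inverse polynomial $\varepsilon\le m^{-1/2}$. We do not prove matching upper bounds for intermediate $\varepsilon$ or for directed graphs without pumps.

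The noise in Theorem 1.1 cannot be removed. There are finitely many labeled graphs of a given size, so one exact reading at algebraically independent conductances determines $P$ as a rational function of $w$. For unit lengths this determines $\mathrm{opt}^2=\inf_w\|w\|_1P(w)$.

Our results are query lower bounds. They do not apply to algorithms that inspect or restructure the graph, or that finish with augmenting paths, such as [15]. They also leave open the case of *random pumps*. It would be interesting to know whether a simple dynamics driven by random currents converges in polylogarithmically many rounds. Appendix B shows that two other additions to the anonymous model do not help: messages between adjacent edges, and approximate leverage scores.

Theorems 1.1 and 1.2 are proved in Sections 4 and 5.

## 2 Technical overview

Our graphs have two long rails, one starting at $s$ and the other at $t$. Many cross connections join the rails. These conduct electricity well but are poor routes for the flow problem. Whether a good route exists is decided at the far end of the rails. An algorithm must shut down the cross connections to push current that far, and it can identify them only after current has reached them.

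This follows the pattern of classical oracle lower bounds, where each query uncovers one more link of a chain [8, 17]. The difficulty is that a Laplacian solve is a global operation and its conductances are chosen by the algorithm.

The exponent $1/3$ comes from an example in [10]. A single edge has the same resistance as $\ell$ parallel paths of length $\ell$. If the rails have $T$ stages, a cross connection must be longer than $T$, so it takes about $T^2$ edges. In total $m\approx T^3$.

For Theorem 1.1 we label the edges at random. Whatever conductances the algorithm chooses, those of the undiscovered edges land in random positions. We build the cross connections so that they remain good conductors even if a random half of their edges is useless. A constant fraction of the next stages then has a weak rail between two strong cross connections. Each such stage reduces both current and voltage by a constant factor, so the signal drops below the noise within $O(\ln(m/\delta))$ stages.

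For Theorem 1.2 decay is not enough, since the readings are exact. We arrange each stage as a Wheatstone bridge whose four arms have equal resistance. As in anonymous distributed networks [3], edges with equal histories must behave alike. The first undiscovered bridge is therefore exactly balanced, and no signal passes through it.

It remains to neutralize the pumps. All undiscovered edges pump equally, and in an Eulerian graph this creates no demand. In a directed graph, a cycle of length about $T$ provides an Eulerian arm that is short in one direction and long in the other. This gives $m\approx T^2$. For undirected transshipment we use a background flow to imitate directed edges, which interpolates between the two exponents.

## 3 Preliminaries

### 3.1 Electrical networks

A *gadget* is a connected graph with oriented edges and two distinct terminals, its *entrance* and its *exit*. Orientations play no role electrically. We use the series and parallel laws, Rayleigh monotonicity, and the following standard facts.

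**Fact 3.1.** *A unit electrical flow from $u$ to $v$ has current at most one on every edge. All its potentials lie between $p_v$ and $p_u$, and $p_u-p_v$ is the effective resistance. A gadget that meets the rest of a network only at its terminals, and has no demand at its inner vertices, acts as a single resistor.*

**Fact 3.2 (Chernoff bound).** *A sum of independent indicator variables with mean at least $\mu$ is smaller than $\mu/2$ with probability at most $e^{-\mu/8}$.*

The *fan* $\Phi_\ell$ is the gadget formed by $\ell$ internally disjoint paths of length $\ell$ between its terminals. With unit conductances it has resistance one.

### 3.2 Ladders and bridge chains

Fix gadgets $S,X$ and an integer $T\ge1$. Take *upper* vertices $a_0,\dots,a_T$ and *lower* vertices $a'_0,\dots,a'_T$. Put $s=a_0$ and $t=a'_0$. A copy of a gadget "from $u$ to $v$" has entrance $u$, exit $v$ and new inner vertices.

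For $1\le i\le T$, *stage $i$* contains two *rails*: a copy of $S$ from $a_{i-1}$ to $a_i$, and a copy of $S$ from $a'_i$ to $a'_{i-1}$. The rest of the stage depends on the construction.

- In a *ladder*, it is one *rung*: a copy of $X$ from $a_i$ to $a'_i$.
- In a *bridge chain*, it is two *diagonals*: copies of $X$ from $a_{i-1}$ to $a'_i$ and from $a_i$ to $a'_{i-1}$.

Stage $T+1$, the *cap*, consists of one copy of $S$ and one copy of $X$, both with entrance $a_T$. In the graph $G^S$, the copy of $S$ exits at $a'_T$ and the copy of $X$ exits at a new vertex $o$. In the graph $G^X$, these two exits are exchanged. We identify the vertex sets and the edge sets of the two graphs.

All these edges have cost one. *Stage $0$* is a set of edges from $s$ to $t$ with arbitrary costs. It is empty unless stated otherwise. The following is immediate from the construction.

**Fact 3.3.** *In $G^S$, a series of $2T+1$ copies of $S$ leads from $s$ to $t$, each traversed from entrance to exit. In $G^X$, every copy of $X$ has an upper entrance and a lower exit, and these copies together with stage $0$ separate the upper vertices from the lower ones. There are $T+1$ such copies in a ladder and $2T+1$ in a bridge chain.*

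In each application, the optima of $G^S$ and $G^X$ differ by more than the approximation factor. No output is then correct for both.

## 4 Lower bounds for reweighting algorithms

This section proves Theorem 1.1. We first show that signals decay along a randomly labeled ladder, and then use this to simulate the algorithm's observations.

### 4.1 Ladders and their properties

Fix conductances on a ladder. Let $r_i$ be the sum of the effective resistances of the two rails of stage $i$. Let $\gamma_i$ be the effective conductance of its rung. Call $i\in\{2,\dots,T\}$ *damping* if

$$r_i\gamma_{i-1}\ge\tfrac1{64}\qquad\text{and}\qquad r_i\gamma_i\ge\tfrac1{64}.$$

Let $H_j$ be the network formed by stages $0,\dots,j$. We extend its reading by zeros on all other edges.

**Lemma 4.1 (Attenuation).** *Let $j$ be the $N$-th smallest damping index, and suppose $\eta:=64\,(64/65)^{N-1}\le1/2$. Then, in both $G^S$ and $G^X$, the reading of the ladder differs from the reading of $H_j$ by at most $2\eta$ in every coordinate.*

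*Proof.* Let $p$ be the potentials of the full ladder and put $U_i=p_{a_i}-p_{a'_i}$. Let $I_i$ be the current that enters stage $i$ at $a_{i-1}$. The stages from $i$ onward form a two-terminal network, so the same current returns at $a'_{i-1}$. By induction along the ladder, all $U_i$ and $I_i$ are non-negative. We have $U_0=P$ and $I_1\le1$, and for $1\le i\le T$,

$$U_{i-1}=U_i+r_iI_i,\qquad I_i=I_{i+1}+\gamma_iU_i. \tag{4.1}$$

Both sequences are therefore non-increasing. If $i$ is damping, (4.1) gives

$$U_{i-1}\ge(1+r_i\gamma_i)U_i\ge\tfrac{65}{64}U_i,\qquad I_{i-1}\ge(1+r_i\gamma_{i-1})I_i\ge\tfrac{65}{64}I_i .$$

Hence $U_{j-1}\le\eta P/64$ and $I_{j+1}\le\eta$. By Fact 3.1, every edge outside $H_j$ has $|q_e|\le I_{j+1}\le\eta$ and $|\Delta_ep|\le U_j\le\eta P$.

Let $\tilde p$ be the potentials of the unit $s$–$t$ flow in $H_j$, and let $\tilde P=\tilde p_s-\tilde p_t$. On $H_j$, the difference $\tilde p-p$ is the potential of the electrical flow of value $I_{j+1}$ from $a_j$ to $a'_j$. So the two currents on any edge of $H_j$ differ by at most $\eta$.

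The effective resistance between $a_j$ and $a'_j$ in $H_j$ is at most $1/\gamma_j$. Thus every potential difference changes by at most

$$I_{j+1}/\gamma_j\le64\,r_jI_j\le64\,U_{j-1}\le\eta P .$$

In particular $|\tilde P/P-1|\le\eta$, which gives $|\ln\tilde P-\ln P|\le2\eta$. Finally, since $|\Delta_e\tilde p|\le\tilde P$,

$$\left|\frac{\Delta_ep}{P}-\frac{\Delta_e\tilde p}{\tilde P}\right|\le\frac{|\Delta_ep-\Delta_e\tilde p|}{P}+\frac{|\Delta_e\tilde p|}{\tilde P}\cdot\frac{|\tilde P-P|}{P}\le2\eta .\qquad\square$$

Next we describe gadgets that produce many damping indices. Mark each edge of a gadget *light* or *heavy* by an independent fair coin.

- The gadget is *resistive* if, with probability at least $1/2$, the marking has the following property. For every $\lambda>0$, any conductances that are at most $\lambda$ on the light edges give effective resistance at least $1/(4\lambda)$.
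- The gadget is *conductive* if, with probability at least $1/2$, the marking has the following property. For every $\lambda>0$, any conductances that are at least $\lambda$ on the heavy edges give effective conductance at least $\lambda/16$.

Let $\Theta_\ell$ consist of $\ell$ links in series, where each link is made of $\ell$ parallel paths of length two. It has $2\ell^2$ edges, and its terminals are at distance $2\ell$.

**Lemma 4.2 (Robust gadgets).** *A single edge is both resistive and conductive. For $\ell\ge200$, the fan $\Phi_\ell$ is resistive and $\Theta_\ell$ is conductive.*

*Proof.* The claim for a single edge is immediate.

By Fact 3.2, every path of $\Phi_\ell$ has at least $\ell/4$ light edges, except with probability $\ell e^{-\ell/16}\le1/2$. Each path then has resistance at least $\ell/(4\lambda)$, and there are $\ell$ paths in parallel.

Similarly, every link of $\Theta_\ell$ has at least $\ell/8$ paths with two heavy edges, except with probability $\ell e^{-\ell/32}\le1/2$. Each link then has conductance at least $\ell\lambda/16$, and there are $\ell$ links in series. $\square$

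**Lemma 4.3 (Many damping stages).** *Let $S$ be resistive and $X$ conductive, and let $0\le j\le T-32N$. Assign any fixed list of positive conductances to the edges of stages $j+1,\dots,T+1$ by a uniformly random bijection. With probability at least $1-e^{-N/4}$, at least $N$ of the indices $j+1,\dots,j+32N$ are damping.*

*Proof.* Generate the bijection as follows. Give each edge an independent uniform number in $[0,1]$, and match the edges sorted by these numbers to the sorted list. Mark an edge light if its number is at most $1/2$, and heavy otherwise. The marks are independent fair coins. Moreover, there is a $\lambda>0$ such that all light edges have conductance at most $\lambda$ and all heavy edges have conductance at least $\lambda$.

Split the $32N$ stages into $16N$ consecutive pairs $(i-1,i)$. For each pair, consider the event that the markings of its two rungs and of the upper rail of stage $i$ have the properties defined above. These events are independent, and each has probability at least $1/8$. When the event occurs, $r_i\ge1/(4\lambda)$ and $\gamma_{i-1},\gamma_i\ge\lambda/16$, so $i$ is damping. Apply Fact 3.2 with $\mu=2N$. $\square$

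### 4.2 Proof of the lower bound

**Lemma 4.4 (Indistinguishability).** *Let $S$ be resistive and $X$ conductive, and suppose the ladders have at most $m$ edges. Label the edges outside stage $0$ uniformly at random. There is an integer $D=O(\ln(m/\delta))$ such that, for every reweighting algorithm with $R\le T/D$ rounds, the output distributions on $G^S$ and $G^X$ have total variation distance at most $1/5$.*

*Proof.* Choose $N=O(\ln(m/\delta))$ so that the number $\eta$ of Lemma 4.1 satisfies

$$m\big(e^{-N/4}+(2m+1)\eta/\delta\big)\le\tfrac1{10}. \tag{4.2}$$

Put $D=32N$.

Define an *ideal run* as follows. In round $k$, given the algorithm's conductances, look for the $N$-th smallest damping index $j$ among the indices up to $kD$. If it exists, return the reading of $H_j$ with fresh noise. Otherwise the round *fails*, and we return zero.

The answer in round $k$ depends on the labeling only through the labels of stages $0,\dots,kD$. This has two consequences. First, since $RD\le T$, the ideal run has the same distribution for $G^S$ and $G^X$. Second, condition on the algorithm's coins, the earlier noise and the labels of stages $0,\dots,(k-1)D$. The conductances of round $k$ are then fixed as a function of the labels, while the remaining labels are placed uniformly at random. By Lemma 4.3, round $k$ fails with probability at most $e^{-N/4}$.

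Now couple the ideal run with the real run on either graph, using the same labeling and the same coins. Suppose the runs agree before round $k$ and that this round does not fail. By Lemma 4.1, the two noiseless answers differ by at most $2\eta$ in each of at most $2m+1$ coordinates. Shifting a uniform distribution on an interval of length $2\delta$ by at most $2\eta$ changes it by at most $\eta/\delta$ in total variation. So the noisy answers can be coupled to agree except with probability $(2m+1)\eta/\delta$.

Since $R\le m$, inequality (4.2) shows that each real run is within $1/10$ of the ideal run. $\square$

*Proof of Theorem 1.1.* Let $\ell=\max\{200,\lceil K(2T+2)\rceil\}$. We use the following ladders, whose optima are bounded by Fact 3.3.

1. Let $S$ be a single edge and $X=\Theta_\ell$. The distance from $s$ to $t$ is at most $2T+1$ in $G^S$ and at least $2\ell$ in $G^X$. There are $O(K^2T^3)$ edges.
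2. Let $S=\Phi_\ell$ and let $X$ be a single edge. The maximum flow is at least $\ell$ in $G^S$ and at most $T+1$ in $G^X$. There are $O(K^2T^3)$ edges.
3. Let $S$ be one arc from entrance to exit, and $X$ one arc from exit to entrance. Let stage $0$ be one arc of cost $\ell$. The directed distance is $2T+1$ in $G^S$ and $\ell$ in $G^X$. There are $3T+3$ arcs.

These graphs are simple and planar. In each case the optima differ by a factor greater than $K$. A correct algorithm therefore has output distributions at total variation distance at least $1/3$. By Lemmas 4.2 and 4.4, it uses more than $T/D$ rounds.

Take the largest $T$ for which the graphs have at most $m$ edges. If there is no such $T$, the claimed bound is zero for small enough $c_0$. $\square$

## 5 Lower bounds for anonymous algorithms

This section proves Theorem 1.2. Throughout, $G^S$ and $G^X$ are bridge chains whose gadgets are *matched*: with unit conductances, $S$ and $X$ have the same effective resistance.

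### 5.1 Bridge chains and their properties

Let $V_k$ consist of $s$, $t$ and all vertices of stages $1,\dots,k$.

**Lemma 5.1 (Balanced bridge).** *Let $0\le k<T$. Suppose that $w$ is constant on stage $k+1$, and that $d\in\mathbb R^V$ sums to zero and is supported on $V_k$. Then one vector $p$ solves $Lp=d$ in both $G^S$ and $G^X$, and it is constant on the vertices of stages $k+2,\dots,T+1$.*

*Proof.* Solve the system in the connected network formed by stages $0,\dots,k+1$. The four gadgets of stage $k+1$ have no inner demand, so they act as four equal resistors. Each of $a_{k+1}$ and $a'_{k+1}$ has zero demand, and is joined by one of these resistors to $a_k$ and by one to $a'_k$. Hence

$$p_{a_{k+1}}=p_{a'_{k+1}}=\tfrac12(p_{a_k}+p_{a'_k}).$$

Give all remaining vertices this potential. The remaining edges then carry no current, so the extended vector solves the system in both graphs. $\square$

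We apply the lemma in three settings.

- **(E)** In each of $S$ and $X$, every vertex has equal in-degree and out-degree. The demand is $b=\chi$.
- **(P)** In each of $S$ and $X$, no vertex is both a tail and a head, and the terminals are tails. The two exits have equal degree. Stage $0$ is empty, and $b=B\mathbf 1+F\chi$ for a number $F$.
- **(N)** The algorithm uses no pumps, and $b=\chi$.

In setting (P), the condition on the exits makes $B\mathbf 1$, and hence $b$, the same vector in both graphs.

**Lemma 5.2 (One stage per round).** *In each of these settings, run an anonymous algorithm on $G^S$ and on $G^X$. After $k\le T$ rounds:*

1. *the public records of the two runs agree, and each edge has the same history in both runs;*
2. *all edges of stages $k+1,\dots,T+1$ have one common history.*

*Proof.* We use induction on $k$. For $k=0$, all edges outside stage $0$ have cost one, and both claims hold.

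Assume the claims for some $k<T$. In the next round, both runs choose the same $w$, $\sigma$ and $\alpha$. On the stages after $k$, the vectors $w$ and $\sigma$ take constant values $\lambda$ and $\bar\sigma$. The right-hand side $\alpha b+B\sigma$ is the same in both graphs. Indeed, the cap contributes zero to $B\sigma$ in (E) and (N), and it contributes equally at $a'_T$ and $o$ in (P).

Let $\pi\in\mathbb R^V$ be the indicator of the tails in setting (P), so that $B^\top\pi=\mathbf 1$. In the other settings let $\pi=0$. Put $\tau=(\alpha+\bar\sigma)/\lambda$ and $d=\alpha b+B\sigma-\tau L\pi$. Writing $\mathbf 1'$ for the indicator of the edges outside stage $0$, we obtain

$$d=\begin{cases}\alpha\chi+B(\sigma-\bar\sigma\mathbf 1')&\text{in (E), since }B\mathbf 1'=0,\\[2pt] \alpha F\chi+B(\alpha\mathbf 1+\sigma-\tau w)&\text{in (P)},\\[2pt] \alpha\chi&\text{in (N)}.\end{cases}$$

The edge vectors in parentheses vanish on all stages after $k$. Thus $d$ is supported on $V_k$ and is the same in both graphs.

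Let $p'$ be the solution of $Lp'=d$ given by Lemma 5.1. Up to the normalizing constant, $p=p'+\tau\pi$ solves (1.2) in both graphs.

On the stages after $k+1$, the vector $p'$ is constant. So all tails there share one potential, and all heads share one potential. This proves claim (2) for $k+1$, with the same common history in both runs. Every other edge has the same endpoints in both graphs, so its histories agree as well. This proves claim (1). $\square$

### 5.2 Proof of the lower bound

We first construct the instance for undirected transshipment.

**Lemma 5.3 (Transshipment gap).** *For integers $1\le r\le T$, there are matched gadgets in setting (P) such that the chains have $m'\le90rT^2$ edges, the total supply is at most $2m'$, and*

$$\mathrm{opt}(G^S)=m',\qquad \mathrm{opt}(G^X)\ge\Big(1+\frac r{15T}\Big)m'.$$

*Proof.* Let $Y(i,j)$ be the gadget with one inner vertex, $i$ parallel edges from the entrance to that vertex, and $j$ parallel edges from the exit to that vertex. Its resistance is $1/i+1/j$. Put $F=2(2T+1)r$.

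Let $S$ be two copies of $Y(1,F)$ in series. Let $X$ be $r$ copies of $Y(r,r)$ followed by one copy of $Y(F,F)$, all in series. Both gadgets have resistance $2+2/F$ and exit degree $F$. They are therefore matched and satisfy (P).

Since $r\le T$, we have $2r^2+2\le F$. Hence

$$m'=(2T+1)(4F+2r^2+2)\le15TF\le90rT^2 .$$

The total supply is at most $m'+F\le2m'$.

The feasible flows are the vectors $f=\mathbf 1+g$ with $Bg=F\chi$. Both $s$ and $t$ are tails, so summing $Bf=b$ over all tails gives $\sum_ef_e=m'$. With $f_e^-=\max\{-f_e,0\}$, it follows that

$$\sum_e|f_e|=m'+2\sum_ef_e^-. \tag{5.1}$$

In $G^S$, route $g$ through the copies of $S$ given by Fact 3.3. In each $Y(1,F)$, put $F$ on the entrance edge and $-1$ on every exit edge. Then $f\ge0$, so $\mathrm{opt}(G^S)=m'$.

In $G^X$, let $\varphi_1,\dots,\varphi_{2T+1}$ be the net amounts that $g$ sends through the copies of $X$, from entrance to exit. By Fact 3.3, they sum to $F$. Consider any of the $r$ gadgets $Y(r,r)$ in the $i$-th copy. On its exit edges $g$ sums to $-\varphi_i$, so $f$ sums to $r-\varphi_i$. These edges contribute at least $\varphi_i-r$ to $\sum_ef_e^-$. Therefore

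$$\sum_ef_e^-\ge r\sum_i(\varphi_i-r)=r\big(F-(2T+1)r\big)=\frac{rF}2 .$$

By (5.1), $\mathrm{opt}(G^X)\ge m'+rF$. The claim follows from $m'\le15TF$. $\square$

*Proof of Theorem 1.2.* By Lemma 5.2, an algorithm that stops within $T$ rounds gives the same output on $G^S$ and $G^X$. It suffices to give matched gadgets for which the optima differ by more than the approximation factor, and to take the largest $T$ allowed by $m$. Let $\ell$ be the least even integer greater than $2K(2T+1)$.

(1) In a fan with an even number of paths, orient half of the paths in each direction. Then $\Phi_2$ and $\Phi_\ell$ are matched and satisfy (E).

For shortest path, take $S=\Phi_2$ and $X=\Phi_\ell$. The distance is at most $2(2T+1)$ in $G^S$ and at least $\ell$ in $G^X$. For maximum flow, take $S=\Phi_\ell$ and $X=\Phi_2$. The value is at least $\ell$ in $G^S$ and at most $2(2T+1)$ in $G^X$. Both constructions have $O(K^2T^3)$ edges.

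(2) Let $S$ be a directed cycle made of one arc from entrance to exit and a path of $\ell$ arcs back. Let $X$ be the same cycle with its terminals exchanged. These gadgets are matched and satisfy (E), and the chains are Eulerian with in-degrees at most four.

The directed distance in $G^S$ is at most $2T+1$. In $G^X$, every directed $s$–$t$ path crosses some copy of $X$ from entrance to exit, so it has length at least $\ell$. There are $(4T+2)(\ell+1)=O(KT^2)$ arcs.

(3) Apply Lemma 5.3 with $r=\lfloor15\varepsilon T\rfloor+1$. Since $\varepsilon\le1/20$, we have $r\le T$. The optima differ by a factor greater than $1+\varepsilon$, and there are $O(\varepsilon T^3+T^2)$ edges.

(4) Use the two single-arc gadgets and the stage $0$ from the proof of Theorem 1.1(3), now in a bridge chain. The gadgets are matched, and we are in setting (N). The optima are as before, and there are $4T+3$ arcs. $\square$

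On a shortest path instance, the preconditioning of [18] adds one expensive arc from $s$ to $t$. This arc belongs to stage $0$, so parts (2) and (4) also hold after preconditioning.

## A A matching upper bound with noise

The rule and the argument in this appendix are due to Ene and Vladu [13]. We only add the allowance for noise.

**Lemma A.1.** *Fix $0<\varepsilon\le1/10$ and let $\delta\le\varepsilon/(4m)$. A reweighting algorithm finds a $(1+O(\varepsilon))$-approximation to undirected shortest path with unit lengths in $O(m^{1/3}\ln^2m)$ rounds.*

*Proof.* Write $P(w)$ for the effective resistance between $s$ and $t$. By the Cauchy–Schwarz inequality,

$$\mathrm{opt}^2\le\Big(\sum_e|q_e|\Big)^2\le\|w\|_1P(w).$$

Each round gives an upper estimate of the right-hand side within a factor $e^{2\delta}$. The algorithm outputs the square root of the smallest estimate it sees.

For each power $M\in[1,2m]$ of $1+\varepsilon$, start from $w=\mathbf 1$ and repeat the following step $O(m^{1/3}\ln m)$ times. Let $g_e=|\Delta_ep|/P$. From the reading, compute $z_e$ with $Mg_e-\varepsilon\le z_e\le Mg_e$, which is possible since $2\delta M\le\varepsilon$. Set $w'_e=z_e^2w_e$ if $z_e\ge1+\varepsilon$, and $w'_e=w_e$ otherwise.

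Consider a value $M$ with $1+4\varepsilon\le M/\mathrm{opt}\le(1+\varepsilon)(1+4\varepsilon)$. Electrical flows minimize energy, so $P(w')\le\sum_eq_e^2/w'_e$. It follows that

$$\frac1{P(w')}-\frac1{P(w)}\ge\frac{P(w)-P(w')}{P(w)^2}\ge\sum_ew_eg_e^2\Big(1-\frac{w_e}{w'_e}\Big)\ge\frac{\|w'\|_1-\|w\|_1}{M^2}.$$

Summing over the steps gives $1/P(w)\ge(\|w\|_1-m)/M^2$. Once $\|w\|_1\ge2m/\varepsilon$, we have $\|w\|_1P(w)\le M^2/(1-\varepsilon/2)$, which is the required accuracy.

We bound the number of steps before this happens. On a fixed shortest path, $\sum_eg_e\ge1$, so the average of $z_e$ is at least $1+3\varepsilon$. Put $\rho=2m^{1/3}$.

If all $z_e\le\rho$, then $\ln z\ge(z-1)/z$ shows that the average of $\ln w_e$ on the path grows by at least $4\varepsilon/\rho$. This can happen $O(\rho\ln m)$ times. Otherwise $\|w\|_1$ grows by at least $\rho^2-1$, which can happen $O(m^{1/3})$ times. $\square$

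## B Two extensions of the anonymous model

**Lemma B.1 (Messages).** *Suppose that in every round each edge also learns, for each of its endpoints, the multisets of histories of the entering and leaving edges. If loops are allowed, the shortest path bounds in Theorem 1.2(1) and (2) still hold.*

*Proof.* We first give gadgets of bounded degree for part (1). Let $\Gamma_j$ consist of two complete binary trees of depth $j$, rooted at the terminals, with corresponding leaves joined by paths of length $2^j+2$. Its resistance is

$$2(1-2^{-j})+(2^j+2)2^{-j}=3 .$$

Take $S=\Gamma_0$ and $X=\Gamma_j$, where $j$ is least with $2^j>3K(2T+1)$. Replace each edge by two oppositely oriented edges. The gadgets are matched and satisfy (E). The distances in $G^S$ and $G^X$ differ by a factor greater than $K$, and there are $O(K^2T^3)$ edges.

In these chains, and in those of part (2), add unit-cost loops until every vertex has in-degree and out-degree eight. This multiplies the size by a constant. Assign the loops at $a'_T$ and $o$ to the cap, and every other loop to the first stage containing its vertex. The two caps still have equally many edges, and we identify their loops arbitrarily.

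Suppose the two claims of Lemma 5.2 hold with index $k<T$. Every vertex outside $V_k$ sees eight entering and eight leaving edges, all with the common history. Every vertex in $V_k$ sees the same histories in both runs. So after one exchange of messages, the claims hold with index $k+1$. Each round now advances by two stages, and more than $\lfloor T/2\rfloor$ rounds are needed. $\square$

The *leverage score* of an edge is its conductance times the effective resistance between its endpoints.

**Lemma B.2 (Leverage scores).** *Let $0<\eta\le1$. Suppose that in every round each edge also receives its leverage score, with an adversarial additive error of at most $\eta$. Then Theorem 1.2(1) and (2) hold with $m$ replaced by $\eta m$.*

*Proof.* Replace each edge of $S$ and $X$ by a consistently oriented path of $N=\lceil1/\eta\rceil$ edges. The gadgets remain matched and satisfy (E), and the ratio of the optima is unchanged.

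In round $k+1$, all edges of the stages after $k$ have equal conductance. Each lies in series with $N-1$ such edges, so its score is between $1-1/N$ and $1$. Report the value $1$ to all of them.

Report exact scores to the other edges. Their endpoints lie in $V_k$, so by Lemma 5.1 these scores agree in $G^S$ and $G^X$. Both claims of Lemma 5.2 are therefore preserved. $\square$
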